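# Physics-informed Neural Networks Can Converge to Any Function for Superquadratic Semilinear Wave Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known error bounds for physics-informed neural networks approximating wave equations with a power nonlinearity use additional residuals, and their constants depend on the network. We ask what the canonical loss, made of the PDE, boundary and initial residuals, controls by itself. If the nonlinearity behaves like $\pm|u|^{p-1}u$ with $p>2$ and the dimension is at least two, every square integrable function of space and time is a limit of tanh networks whose generalization error tends to zero. On a box this remains true when all residuals are measured in the maximum norm. For the defocusing cubic equation in two and three dimensions, it even holds for exact smooth solutions whose only defect is a uniformly small error in the initial position. The exponent $2$ is sharp in these dimensions: below it we prove a linear error bound with a constant independent of the network.

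## 1. Introduction

Most partial differential equations (PDEs) arising in the sciences can only be solved approximately, and an approximation is of little use unless its accuracy can be judged. For physics-informed neural networks (PINNs) [2], the quantity available for this purpose is the loss. The error analysis of the method therefore rests on one implication: a small loss should force a small error.

Lorenz, Bacho and Kutyniok [1] studied this implication for semilinear wave equations. They start from four canonical residuals, one for each condition in the boundary value problem. To close an energy estimate they add two more, the gradient of the initial error and the velocity on the boundary. The resulting bound also contains norms of the network itself. This leaves open whether these features are artefacts of the proof, and whether the loss in common use identifies the solution.

In this article we show that it does not. Once the nonlinearity grows like a power larger than two, minimizing sequences of the canonical loss can converge to any function. This covers the cubic wave and Klein–Gordon equations, and every power admitted in [1] except the endpoint $p=2$. It happens for every classical solution, including $u=0$, and on arbitrarily short time intervals.

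### 1.1. PINNs and Their Loss

A PINN inserts a network $u_\theta$ into the PDE and into the initial and boundary conditions. The defects are called residuals. Their joint $L^2$-norm is the *generalization error*, a quadrature approximation of this norm is the *training error*, and the distance from $u_\theta$ to the solution is the *total error*. Our counterexamples have a small generalization error, so they are not caused by a shortage of training points.

### 1.2. Error Estimates and Failure Results

Mishra and Molinaro [3] and De Ryck, Jagtap and Mishra [4] derive bounds on the total error from the stability of the PDE. Qian et al. [5] apply this approach to equations of second order in time and, like [1], are led to non-canonical residuals. Zeinhofer, Masri and Mardal [6] obtain network-independent constants for a range of linear equations.

Several kinds of failure are known. A finite training set does not determine the solution [7]. For a stationary conservation law, minimizing sequences can converge to a function that is not a solution, but there the infimum of the loss is positive [8]. Closest to our question, Wang et al. [9] show that the $L^2$ loss is unstable for certain high-dimensional Hamilton–Jacobi–Bellman equations, and they propose the maximum norm as a remedy. Maximum norms of residuals are also what certification methods such as [10] compute. In our setting the maximum norm does not help.

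On the PDE side, nonlinear wave equations are ill-posed in Sobolev spaces of low order [11, 12]. Those results show that norms inflate or that solutions separate. They do not prescribe the limit. Qu and Zhang [13] construct non-unique singular weak solutions for a nonlinearity that is quadratic in the derivatives. Finally, a Besicovitch set argument of Wolff, modelled on one of Fefferman and described in [14], shows that free waves with bounded data can be large in $L^p$ of space-time for every $p>2$. Size alone does not suffice for an odd nonlinearity, since a symmetric oscillation $z$ gives $z^3$ mean zero.

### 1.3. Methodology

We address three questions.

- **Q1.** Does a small canonical generalization error imply a small total error?
- **Q2.** If not, does it help to make the residuals uniformly small, or to impose most of the conditions exactly?
- **Q3.** Is one of the two additional residuals of [1] enough?

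Given a target $\phi$, we add a rapidly oscillating wave $z$ that is small in $L^2$ and for which the local mean of $|z|^{p-1}z$ cancels the PDE residual of $\phi$. The oscillating part of the nonlinearity is then removed by a uniformly small corrector.

The main difficulty is to make $z$ uniformly small at time zero. We place faster waves on the crests and troughs of a first wave, tilt those on the troughs slightly, and iterate $N$ times. At time zero the values add up to a stopped random walk of size $\sqrt N$. Later the tilted waves drift onto the crests, and the sum is governed by a critical branching process. It then takes values of size $N$ with probability about $1/N$, with a bias towards the positive sign.

Several ingredients come from earlier work. Cancelling a residual by the mean of a nonlinear term is the basic idea of convex integration [15]. Describing oscillating waves by their value distributions is standard in nonlinear geometric optics [16]. Encoding martingales by separated frequencies goes back to Bourgain [17], and our tree was suggested by Karagulyan's construction for directional Hilbert transforms [18]. Lemma A.4 is an elementary dual form of uniqueness theorems for the light ray transform [19]. The positive result uses the transposition method of [20].

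### 1.4. Contributions

- For $p>2$ and on every bounded Lipschitz domain, we show that each $L^2$ function is a limit of networks with vanishing generalization error (Theorem 4.1).
- We prove that the threshold $p=2$ is sharp in dimensions two and three (Theorem 4.2).
- On boxes we make all residuals uniformly small, so that the training error is small on every training set at once (Theorem 4.5).
- We show that smooth solutions of the defocusing cubic equation with uniformly convergent data can have any limit (Theorem 4.6).
- We show that neither of the two additional residuals suffices without the other (Corollary 4.8).

## 2. Mathematical Preliminaries

We write $\Box=\partial_t^2-\Delta$, $y=(x,t)$, $\mathbb T=\mathbb R/\mathbb Z$ and $f_p(\xi)=|\xi|^{p-1}\xi$. A $C^m$ function on a compact subset of Euclidean space is the restriction of a $C^m$ function on the whole space.

**Definition 2.1 (Network).** A *tanh network* is a composition $u_\theta:\mathbb R^{d+1}\to\mathbb R$ of affine maps, with $\tanh$ applied componentwise between consecutive maps. Unless stated otherwise, the number of hidden layers is any fixed positive integer, and widths and weights are unrestricted.

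A *box* is a translate of $B=\prod_{i=1}^d(0,L_i)$. We associate with $B$ a torus, its dual lattice and a space-time domain:
$$\mathbb T_B=\prod_i\mathbb R/2L_i\mathbb Z,\qquad \Lambda=\prod_i(2L_i)^{-1}\mathbb Z,\qquad D=\mathbb T_B\times[0,T].$$
For $\sigma\in\{\pm1\}^d$ put $\sigma x=(\sigma_ix_i)_i$, $\sigma y=(\sigma x,t)$, $\operatorname{sgn}\sigma=\prod_i\sigma_i$ and
$$Sz(y)=\sum_\sigma\operatorname{sgn}(\sigma)\,z(\sigma y).$$
A function $z$ on $D$ is *odd* if $z(\sigma y)=\operatorname{sgn}(\sigma)z(y)$ for all $\sigma$. Odd functions vanish on $\partial B\times[0,T]$, and $2^{-d}S$ is a projection onto them.

**Definition 2.2 (Wave).** Let $\mathcal A$ be the space of $A\in C^\infty(\mathbb T_B)$ with $A(-x)=(-1)^dA(x)$. A *wave* is a finite sum $z=\sum_jA_j(x-t\omega_j)$ with amplitudes $A_j\in\mathcal A$ and unit vectors $\omega_j$.

A wave need not solve $\Box z=0$. It satisfies $z(-x,-t)=(-1)^dz(x,t)$. Since $\operatorname{sgn}(-\sigma)=(-1)^d\operatorname{sgn}\sigma$, the function $Sz$ is even in $t$, and hence
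$$\partial_tSz(\cdot,0)=0.\tag{2.1}$$

**Definition 2.3 (Tree).** A *tree* with $m$ nodes is a function $X(s,\vartheta)$ on $\mathbb T\times\mathbb T^m$ built recursively as follows. The zero function is the tree without nodes. Let $X',X''$ be trees, and let $U,\chi_1,\chi_2\in C^\infty(\mathbb T)$ be even, with $\int U=0$ and $0\le\chi_i\le1$. Then
$$X(s,\vartheta)=U(\vartheta_0)+\chi_1(\vartheta_0)X'(s,\vartheta')+\chi_2(\vartheta_0+s)X''(s,\vartheta''),\qquad\vartheta=(\vartheta_0,\vartheta',\vartheta''),\tag{2.2}$$
is a tree. Its nodes are the root, which carries the variable $\vartheta_0$, and the nodes of $X'$ and $X''$. We denote by $\varrho(X)$ the sum of $\|U\|_\infty$ over all nodes, and by $X(s)$ the random variable obtained by drawing $\vartheta$ uniformly.

Scalar multiples of trees are trees.

## 3. The Semilinear Wave Equation

Let $d\ge2$, let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $T>0$. Put $\Omega_T=\overline\Omega\times[0,T]$ and $\Sigma=\partial\Omega\times[0,T]$. For a constant $a\ge0$ we consider
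$$\begin{cases}u_{tt}-\Delta u+au_t+f(x,u)=0&\text{on }\Omega_T,\\ u(\cdot,0)=u_0,\quad u_t(\cdot,0)=u_1&\text{on }\Omega,\\ u=0&\text{on }\Sigma.\end{cases}\tag{3.1}$$
Throughout, $f$ is continuous on $\mathbb R^d\times\mathbb R$ and $u\in C^2(\Omega_T)$ is a given solution. We use one of two growth assumptions.

**(A1)** The function $f$ is odd in its last argument, and there are $p>2$, $0\le q_0<p$ and $b\neq0$ such that
$$|f(x,\xi)-bf_p(\xi)|\le C(1+|\xi|^{q_0}).$$

**(A2)** Either $d=2$ and $1<p\le2$, or $d=3$ and $1<p<2$. Moreover,
$$|f(x,\xi)-f(x,\xi')|\le C(1+|\xi|+|\xi'|)^{p-1}|\xi-\xi'|.$$

Assumption (A1) allows both signs of $b$ and lower order terms such as a mass term. In the notation of [1], $p=r+1$.

Conditions for the existence of classical solutions are collected in [1]. For the cubic equation we use the following classical fact, see [21]. The case $d=2$ follows from $d=3$ by adding a dummy variable.

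**Proposition 3.1 (Global Existence).** *For $d\in\{2,3\}$ and smooth initial data, the equation $\Box v+v^3=0$ has a unique global smooth solution on $\mathbb T_B$.*

By uniqueness, odd data give odd solutions. These solve the Dirichlet problem on $B$.

## 4. What the Canonical Loss Controls

The proofs of the theorems in this section are given in Appendix C.

### 4.1. PINN Residuals

For $v\in C^2(\Omega_T)$, the canonical residuals are
$$\begin{aligned}\mathcal R_{PDE}[v]&=\Box v+av_t+f(x,v),&\mathcal R_{s,u}[v]&=v|_\Sigma,\\ \mathcal R_{u_0}[v]&=v(\cdot,0)-u_0,&\mathcal R_{u_1}[v]&=v_t(\cdot,0)-u_1.\end{aligned}$$
The canonical generalization error is given by
$$\mathcal E_G[v]^2=\|\mathcal R_{PDE}\|_{L^2(\Omega_T)}^2+\|\mathcal R_{s,u}\|_{L^2(\Sigma)}^2+\|\mathcal R_{u_0}\|_{L^2(\Omega)}^2+\|\mathcal R_{u_1}\|_{L^2(\Omega)}^2.$$
The two additional residuals of [1] are
$$\mathcal R_{s,u_t}[v]=v_t|_\Sigma,\qquad\mathcal R_{\nabla u}[v]=\nabla v(\cdot,0)-\nabla u_0.$$

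### 4.2. Question 1

For superquadratic nonlinearities, a vanishing generalization error places no restriction on the limit.

**Theorem 4.1.** *Assume (A1). For every $\phi\in L^2(\Omega_T)$ there are tanh networks $u_{\theta_n}$ with*
$$\mathcal E_G[u_{\theta_n}]\to0\qquad\text{and}\qquad\|u_{\theta_n}-\phi\|_{L^2(\Omega_T)}\to0.$$
*Moreover, their residuals $\mathcal R_{PDE}$, $\mathcal R_{u_0}$ and $\mathcal R_{u_1}$ tend to zero uniformly.*

Below quadratic growth, the canonical loss bounds the error linearly.

**Theorem 4.2.** *Assume (A2). Let $\Omega$ be a box or, if $d=2$ and $p<2$, a smooth domain. There are $C,\varepsilon_0>0$, depending only on $\Omega,T,a,f$ and $\|u\|_\infty$, such that every $v\in C^2(\Omega_T)$ with $\mathcal E_G[v]\le\varepsilon_0$ satisfies*
$$\max_{0\le t\le T}\|v(\cdot,t)-u(\cdot,t)\|_{L^2(\Omega)}\le C\,\mathcal E_G[v].$$

Since $u$ itself can be approximated in $C^2$ by networks (Lemma B.1), we obtain a dichotomy.

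**Corollary 4.3.** *Let $\Omega$ be a box, $d\in\{2,3\}$ and $f=bf_p$ with $b\ne0$ and $p>1$. The set of $L^2(\Omega_T)$-limits of sequences of networks with $\mathcal E_G\to0$ equals $\{u\}$ if $p<2$ or $p=d=2$. It equals all of $L^2(\Omega_T)$ if $p>2$.*

**Remark 4.4.** On a box, for $f=bf_p$ and any $p>1$, the proof of Theorem 4.2 bounds the total error by $C\exp(C\|v\|_\infty^{p-1})\mathcal E_G[v]$. Theorem 4.1 shows that for $p>2$ some dependence on the network is unavoidable, even if $\mathcal E_G$ is replaced by an arbitrary modulus of continuity of $\mathcal E_G$.

### 4.3. Question 2

One might blame the $L^2$-norm, which overlooks tall thin spikes in the residuals. The next theorem shows that the failure persists when there are none.

**Theorem 4.5.** *Assume (A1) and let $\Omega$ be a box. The networks in Theorem 4.1 can be chosen so that all four canonical residuals, and also $\mathcal R_{s,u_t}$, tend to zero uniformly.*

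For these networks the training error tends to zero uniformly over all training sets and all nonnegative quadrature weights with bounded sum. Hence adaptive sampling, bounded loss weights and certified maximum norm bounds on the residuals all fail to rule them out.

For the cubic equation, three of the four residuals can even be made zero.

**Theorem 4.6.** *Let $\Omega$ be a box, $d\in\{2,3\}$ and $u_0,u_1\in C_c^\infty(\Omega)$. For every $\phi\in L^2(\Omega_T)$ there are $v_n\in C^\infty(\Omega_T)$ with*
$$\Box v_n+v_n^3=0,\qquad v_n|_\Sigma=0,\qquad\partial_tv_n(\cdot,0)=u_1,$$
*such that $v_n(\cdot,0)\to u_0$ uniformly and $v_n\to\phi$ in $L^2(\Omega_T)$.*

### 4.4. Question 3

Theorem 4.5 shows that adding $\mathcal R_{s,u_t}$ alone does not help. If we add $\mathcal R_{\nabla u}$ alone, oscillations can still enter through the boundary, and the limit is arbitrary wherever they can reach.

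**Theorem 4.7.** *Assume (A1) and let $\Omega$ be convex. Suppose that $\phi\in L^2(\Omega_T)$ equals $u$ on $\{t\le\operatorname{dist}(x,\partial\Omega)\}$. Then the networks in Theorem 4.1 can be chosen so that $\mathcal R_{\nabla u}$ also tends to zero uniformly.*

Combining Theorems 4.5 and 4.7 answers Q3.

**Corollary 4.8.** *Assume (A1) and let $\Omega$ be a box. If either $\mathcal R_{s,u_t}$ or $\mathcal R_{\nabla u}$ is removed from the six-term loss of [1], there are networks whose loss tends to zero and which converge in $L^2(\Omega_T)$ to a function different from $u$.*

## 5. A Quantitative Example

The theorems above give no bound on the size of the networks. The following example shows the mechanism in its simplest form. It also shows that polynomial width suffices to produce a false limit.

Let $\Omega$ be smooth with $\inf_\Omega x_1=0$. Take $f=u^3$, $a=0$ and $u_0=u_1=0$, so that $u=0$. Fix a nonzero $A\in C_c^\infty((0,T))$, so small that
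$$\Box\phi+\phi^3=-A(t-x_1)^3$$
has a smooth solution on $\Omega_T$ with zero initial and boundary data. Standard local theory applies because the forcing vanishes near $t=0$. The forcing is nonzero, so $\phi\ne0$. Extend $\phi$ smoothly to $\mathbb R^{d+1}$.

**Proposition 5.1.** *There is $C$ such that, for every small $\varepsilon>0$, some tanh network with two hidden layers of width at most $\varepsilon^{-C}$ satisfies $\mathcal E_G[u_\theta]+\|u_\theta-\phi\|_{L^2(\Omega_T)}\le\varepsilon$.*

*Proof.* Choose $V\in C_c^\infty((0,1))$ with $\int V=0$ and $\int V^3=1$. For $\lambda\ge1$, let $U$ be the $1$-periodic function equal to $\lambda V(\lambda^3\vartheta)$ on $[0,1]$. Then $\int U=0$, $\int U^3=1$ and $\mu:=\int U^2=O(\lambda^{-1})$. With $A=A(t-x_1)$ and $U=U(\vartheta)$, put
$$H(y,\vartheta)=3\phi^2AU+3\phi A^2(U^2-\mu)+A^3(U^3-1),$$
$$P(y,\vartheta)=-\frac12\int_0^t\!\!\int_0^\vartheta H(x-(t-\tau)e_1,\tau,\vartheta')\,d\vartheta'\,d\tau.$$
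The function $P$ is periodic in $\vartheta$, contains the factor $A(t-x_1)$, and satisfies $2(\partial_t+\partial_{x_1})\partial_\vartheta P=-H$. Since $\int|U|^3=O(1)$, both $P$ and $\Box_yP$ are bounded independently of $\lambda$.

Let $v=\phi+AU+\lambda^{-3}P$, evaluated at $\vartheta=\lambda^3(t-x_1)$. On $\Omega_T$ it vanishes near $t=0$, and
$$\Box v+v^3=3\mu\phi A^2+\lambda^{-3}\Box_yP+v^3-(\phi+AU)^3=O(\lambda^{-1}).$$
Moreover, $\int_0^T|v-\phi|^2dt=O(\lambda^{-1})$ uniformly in $x\in\overline\Omega$. Thus $\mathcal E_G[v]+\|v-\phi\|_{L^2}=O(\lambda^{-1/2})$. Finally $\|v\|_{C^3}=O(\lambda^{19})$ on a box containing $\Omega_T$, and Lemma B.2 gives the network. ∎

## 6. Conclusion

For wave equations with a superquadratic power nonlinearity, convergence of the canonical loss to zero does not restrict the limit of the networks. On a box, this is not repaired by the maximum norm or by one of the two additional residuals alone. A convergence theory has to use more, such as further derivatives of the data residuals or a priori bounds on the network.

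The results have limitations. They concern minimizing sequences, and we do not claim that a given optimizer finds these sequences. The damping is constant, and the boundary residual is made uniformly small only on boxes. We have not treated $p\le2$ for $d\ge4$. The case $p=2$, $d=3$ also remains open. It is the borderline of Lindblad's counterexample to local existence [22].

## Appendix A. Results from Analysis

We use two seminorms on $C(D)$:
$$\|g\|_*=\inf_w\big(\|w\|_\infty+\|g-\Box w\|_\infty\big),\qquad\|g\|_\dagger=\sup_x\Big|\int_0^Tg(x,t)\,dt\Big|.$$
The infimum runs over $w\in C^\infty(D)$ with $w=w_t=0$ at $t=0$. Both seminorms are bounded by a multiple of $\|g\|_\infty$.

**Lemma A.1 (Oscillation).** *Let $H\in C(D\times\mathbb T^m)$ have mean zero in the second variable. Let $\alpha^n:D\to\mathbb T^m$ be maps whose components have the form $k\cdot x+\mu t$ with $k\in\Lambda$ and $\mu\in\mathbb R$.*

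1. *If $|\nabla_{x,t}(l\cdot\alpha^n)|\to\infty$ for all $l\in\mathbb Z^m\setminus\{0\}$, then $\|H(y,\alpha^n(y))\|_*\to0$.*
2. *If $|\partial_t(l\cdot\alpha^n)|\to\infty$ for all such $l$, then $\|H(y,\alpha^n(y))\|_\dagger\to0$.*

*Proof.* By uniform approximation, and by taking real parts at the end, it suffices to treat $H=h(t)e^{2\pi i(\xi\cdot x+l\cdot\alpha)}$ with $h$ a polynomial, $\xi\in\Lambda$ and $l\ne0$. Then $H(y,\alpha^n(y))=h(t)e^{i(\eta_n\cdot x+\mu_nt)}$ with $|\eta_n|+|\mu_n|\to\infty$. This equals $\Box w_n$ for
$$w_n=e^{i\eta_n\cdot x}\int_0^tK_n(t-\tau)h(\tau)e^{i\mu_n\tau}d\tau,\qquad K_n(t)=\frac{\sin(t|\eta_n|)}{|\eta_n|},$$
where $K_n(t)=t$ if $\eta_n=0$. We have $|K_n|\le\min(T,|\eta_n|^{-1})$ and $|K_n'|\le1$. Hence $|w_n|\le C/|\eta_n|$, and an integration by parts gives $|w_n|\le C/|\mu_n|$. This proves the first claim. The second also follows by integrating by parts in $t$. ∎

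The next lemma is the key to the maximum norm results.

**Lemma A.2 (Branching).** *Let $2\le q<p$ and $\eta>0$. There is a tree $X$ with*
$$\sup_\vartheta|X(0,\vartheta)|\le\eta,\qquad\sup_s\mathbb E|X(s)|^q\le\eta,\qquad\int_{\mathbb T}\mathbb Ef_p(X(s))\,ds=1.$$

*Proof.* We first use discontinuous profiles. Let $\chi_1$ be the indicator of $(-\frac14,\frac14)\subset\mathbb T$, let $\chi_2=1-\chi_1$, and let $U=2\chi_1-1$.

Fix $n\in\mathbb N$ and put $N=n^2$. For $|j|\le2n$ and $0\le l\le N$, set $X_{j,l}=0$ if $l=0$ or $|j|=2n$. For $|j|<2n$, define $X_{j,l+1}$ by (2.2) with $X'=X_{j+1,l}$ and $X''=X_{j-1,l}$. Let $X=X_{0,N}$.

Fix $|s|\le\frac12$ and write $I_1=\chi_1(\vartheta_0)$ and $I_2=\chi_2(\vartheta_0+s)$. The pair $(I_1,I_2)$ takes each of the values $(1,1)$ and $(0,0)$ with probability $|s|$. It takes each of the other two values with probability $\frac12-|s|$.

*Step 1: upper bound.* Let $\lambda=\pm1/(8N)$ and $e_l=\max_j\mathbb Ee^{\lambda X_{j,l}}-1\ge0$. By independence,
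$$1+e_{l+1}\le\mathbb E\big[e^{\lambda U}(1+e_l)^{I_1+I_2}\big]\le\cosh\lambda+e^{|\lambda|}(e_l+|s|e_l^2).$$
Hence $e_{l+1}\le e_l+\lambda^2+2|\lambda|e_l+e_l^2$. If $e_l\le2N\lambda^2$, the last two terms sum to at most $\lambda^2$. By induction, $e_l\le2l\lambda^2$ for $l\le N$, and so $\mathbb E\cosh(X/8N)-1\le1/(32N)$. For $\gamma\ge2$ we have $|\xi|^\gamma\le C_\gamma(\cosh\xi-1)$. Therefore
$$\mathbb E|X(s)|^\gamma\le C_\gamma' N^{\gamma-1}\qquad(\gamma\ge2).\tag{A.1}$$

*Step 2: lower bound.* Put $(Z_{j,l},W_{j,l})=(1,0)$ if $l=0$ or $|j|=2n$. For $|j|<2n$ let
$$Z_{j,l+1}=I_1Z_{j+1,l}+I_2Z_{j-1,l},\qquad W_{j,l+1}=I_1(W_{j+1,l}+1)+I_2(W_{j-1,l}-1).$$
As in (2.2), terms with index $j+1$ depend on $\vartheta'$ and terms with index $j-1$ depend on $\vartheta''$. Induction on $l$ gives
$$X_{j,l}+1=Z_{j,l}+W_{j,l},\qquad Z_{j,l}\ge0,\qquad\mathbb EZ_{j,l}=1.$$
Since $(I_1,I_2)$ and $(I_2,I_1)$ have the same law, induction also shows that $(Z_{j,l},W_{j,l})$ and $(Z_{-j,l},-W_{-j,l})$ have the same law.

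Write $Z=Z_{0,N}$ and $W=W_{0,N}$. Then $(Z,W)$ and $(Z,-W)$ have the same law, and
$$\mathbb Ef_p(X+1)=\tfrac12\mathbb E\big[f_p(W+Z)-f_p(W-Z)\big]\ge\mathbb EZ^p\ge(\mathbb EZ^2)^{p-1}.$$
The first inequality holds because $f_p'$ is even and increasing on $[0,\infty)$. The second is Jensen's inequality for the probability measure $Z\,d\mathbb P$.

For $|j|<2n$, the second moments satisfy
$$\mathbb EZ_{j,l+1}^2=\tfrac12\mathbb EZ_{j+1,l}^2+\tfrac12\mathbb EZ_{j-1,l}^2+2|s|.$$
Thus $\mathbb EZ^2=1+2|s|\,\mathbb E\min(\tau,N)$, where $\tau$ is the first time a simple random walk started at $0$ reaches $\pm2n$. Kolmogorov's inequality gives $\mathbb P(\tau\le N)\le\frac14$, so $\mathbb EZ^2\ge|s|N$.

By (A.1) with $\gamma=p$ and Hölder's inequality,
$$\mathbb E|f_p(X+1)-f_p(X)|\le p\,\mathbb E(1+|X|)^{p-1}\le CN^{(p-1)^2/p}=o(N^{p-1}).$$
Consequently there is $c_p>0$ such that, for large $N$,
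$$\kappa:=\int_{\mathbb T}\mathbb Ef_p(X(s))\,ds\ge c_pN^{p-1}.\tag{A.2}$$

*Step 3: smoothing.* Modify $U,\chi_1,\chi_2$ in a $\delta$-neighbourhood of $\pm\frac14$ so that they become smooth and even. We keep $0\le\chi_i\le1$, $|U|\le1$ and $U(\cdot+\frac12)=-U$. We also require $U=1$ on $\operatorname{supp}\chi_1$ and $U=-1$ on $\operatorname{supp}\chi_2$.

For fixed $N$, this changes $X(s,\cdot)$ on a set of measure $O(\delta)$, uniformly in $s$. Both versions are bounded by the number of nodes. So for small $\delta=\delta(N)$, estimate (A.1) with $\gamma=q$ and estimate (A.2) survive up to a factor $2$.

*Step 4: the value at $s=0$.* We claim that $|j+X_{j,l}(0,\vartheta)|\le2n$, and argue by induction on $l$. Let $|j|<2n$. At most one of $\chi_1(\vartheta_0)$ and $\chi_2(\vartheta_0)$ is nonzero. If the first is nonzero, then $j+X_{j,l+1}$ is a convex combination of $j+1$ and $j+1+X_{j+1,l}$. The second case is symmetric. If both vanish, the value is $j+U(\vartheta_0)\in[j-1,j+1]$. This proves the claim, and so $|X(0,\vartheta)|\le2\sqrt N$.

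The tree $\kappa^{-1/p}X$ has the required integral. Its values at $s=0$ are $O(N^{1/p-1/2})$ and its $q$-th moments are $O(N^{q/p-1})$. Both tend to zero as $N\to\infty$. ∎

We now realize trees by waves. A *packet* is a triple $(A,\omega,X)$ of an amplitude $A\in\mathcal A$, a unit vector and a tree. Given finitely many packets $(A_j,\omega_j,X_j)$, attach to every node of every tree an independent uniform variable $\alpha=(\alpha_0,\dots,\alpha_d)\in\mathbb T^{d+1}$. Put
$$\ell_\sigma(\alpha)=\sigma_1\alpha_1+\dots+\sigma_d\alpha_d-\alpha_0,$$
and let $\vartheta_{j,\sigma}$ be the vector of the values $\ell_\sigma(\alpha)$ over the nodes of $X_j$. With $\mathbf 1=(1,\dots,1)$, define
$$Y_{j,\sigma}(y,s)=\operatorname{sgn}(\sigma)A_j(\sigma x-t\omega_j)X_j(s,\vartheta_{j,\sigma}),\qquad Y=\sum_{j,\sigma}Y_{j,\sigma},\qquad Y^\circ=\sum_jY_{j,\mathbf 1}.\tag{A.3}$$

Any two distinct forms $\ell_\sigma$ are linearly independent. Hence the vectors $\vartheta_{j,\sigma}$ are uniformly distributed and *pairwise independent*. The substitution $\alpha_i\mapsto\sigma_i\alpha_i$, $1\le i\le d$, shows that
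$$Y(\sigma y,s)\ \text{ has the same law as }\ \operatorname{sgn}(\sigma)Y(y,s).\tag{A.4}$$

**Lemma A.3 (Realization).** *Let finitely many packets, functions $F,\Phi\in C(D\times\mathbb R)$ and numbers $c,\delta>0$ be given. There is a wave $z$ such that*

1. $\|\Box Sz+F(y,Sz)-\mathbb EF(y,Y(y,ct))\|_*<\delta$;
2. $\|\Phi(y,z)-\mathbb E\Phi(y,Y^\circ(y,ct))\|_\dagger<\delta$;
3. $\|z\|_\infty\le\sum_j\|A_j\|_\infty\varrho(X_j)$;
4. *for every $x$ there are points $\vartheta_j$ with $z(x,0)=\sum_jA_j(x)X_j(0,\vartheta_j)$.*

*Proof.* We use induction on the total number of nodes. If there are none, take $z=0$. Otherwise pick a packet $(A,\omega,X)$ with $X$ of the form (2.2).

Let $k$ run through a sequence in $\Lambda$ with $\min_i|k_i|\to\infty$ and $\omega^k:=k/|k|\to\omega$. Since $d\ge2$, for large $k$ there is a unit vector $\tilde\omega^k$ with $k\cdot\tilde\omega^k=|k|-c$. It satisfies $|\tilde\omega^k-\omega^k|^2=2c/|k|\to0$. Define the wave
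$$z^k(y)=A(x-t\omega^k)\,U(k\cdot x-|k|t),$$
and replace the chosen packet by the two packets
$$\big(A(x)\chi_1(k\cdot x),\ \omega^k,\ X'\big),\qquad\big(A(x)\chi_2(k\cdot x),\ \tilde\omega^k,\ X''\big).$$
All amplitudes lie in $\mathcal A$ because the profiles are even. The new list has one node fewer. Let $Y_k$ and $Y_k^\circ$ be its fields (A.3).

Derivatives orthogonal to $k$ annihilate $U(k\cdot x)$. Therefore
$$\Box z^k=\big((\omega^k\cdot\nabla)^2A-\Delta A\big)(x-t\omega^k)\,U(k\cdot x-|k|t).$$
The first factor converges uniformly and $U$ has mean zero, so Lemma A.1 gives $\|\Box Sz^k\|_*\to0$.

Put $\alpha^k(y)=(|k|t,k_1x_1,\dots,k_dx_d)$. Then
$$k\cdot(\sigma x-t\omega^k)=\ell_\sigma(\alpha^k(y)),\qquad k\cdot(\sigma x-t\tilde\omega^k)=\ell_\sigma(\alpha^k(y))+ct.$$
Compare this with (2.2). Up to an error that tends to zero uniformly, $Sz^k(y)+Y_k(y,ct)$ equals $Y(y,ct)$ with the variable at the removed root set to $\alpha^k(y)$.

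Let $H(y,\alpha)$ be the expectation of $F(y,Y(y,ct))$ when this root variable is fixed at $\alpha$. The function $H$ is continuous and independent of $k$. All fields are bounded independently of $k$, so
$$\mathbb EF(y,Sz^k+Y_k(y,ct))=H(y,\alpha^k(y))+o(1)$$
uniformly. Applying Lemma A.1 to $H-\int H\,d\alpha$ yields
$$\|\Box Sz^k+\mathbb EF(y,Sz^k+Y_k(y,ct))-\mathbb EF(y,Y(y,ct))\|_*\to0.$$
The field $Y^\circ$ depends on the root variable only through $\ell_{\mathbf 1}$. The same argument, with the single phase $k\cdot x-|k|t$, gives
$$\|\mathbb E\Phi(y,z^k+Y_k^\circ(y,ct))-\mathbb E\Phi(y,Y^\circ(y,ct))\|_\dagger\to0.$$

Fix $k$ so that both quantities are below $\delta/2$. Apply the induction hypothesis to the new list, the functions $F(y,Sz^k(y)+\cdot)$ and $\Phi(y,z^k(y)+\cdot)$, the same $c$, and the tolerance $\delta/2$. If $z'$ is the resulting wave, then $z=z^k+z'$ satisfies 1 and 2. Property 3 follows from $0\le\chi_i\le1$. Property 4 follows from (2.2) with $s=0$ and $\vartheta_0=k\cdot x$. ∎

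**Lemma A.4 (Density).**

1. *The functions $Sz$, with $z$ a wave, are dense among the odd functions in $C(D)$.*
2. *Let $\Omega\subset B$ be convex with $\operatorname{dist}(\Omega,\partial B)>T$. Let $g\in C(\Omega_T)$ have compact support in $\{x\in\Omega,\ t>\operatorname{dist}(x,\partial\Omega)\}$. Then $g$ is a uniform limit on $\Omega_T$ of functions $Sz$, where all amplitudes of $z$ vanish near $\bigcup_\sigma\sigma\overline\Omega$.*

*Proof.* 1. The functions $h(t)\prod_i\sin(2\pi\xi_ix_i)$, with $h\in C[0,T]$ and $0\ne\xi\in\Lambda$, span a dense subspace of the odd functions. For $A(x)=\operatorname{Re}(i^{-d}e^{2\pi i\xi\cdot x})\in\mathcal A$ we compute
$$S[A(x-t\omega)]=2^d\cos(\mu t)\prod_i\sin(2\pi\xi_ix_i),\qquad\mu=2\pi\,\omega\cdot\xi.$$
Since $d\ge2$, the values of $\mu$ fill an interval around $0$. Differentiating at $\mu=0$ shows that the closed span of the functions $\cos(\mu t)$ contains all even powers of $t$. It is therefore $C[0,T]$.

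2\. For each $(x,t)\in\operatorname{supp}g$, convexity gives a unit vector $e$ and a number $h$ with $\Omega\subset\{x':x'\cdot e>h\}$ and $x\cdot e-t<h$. By a partition of unity, we may assume that one pair $(e,h)$ serves the whole support.

Let $\mathcal V\subset C(\Omega_T)$ be the closed linear space of the limits in question. Let $\mathcal P$ be the span of the functions $\psi(x\cdot e)P(x)$, with $\psi\in C_c^\infty((-\infty,h))$ and $P$ a polynomial. Fix a unit vector $e'\perp e$. The space $\mathcal P$ is closed under differentiation, and $\partial_{e'}\mathcal P=\mathcal P$.

Given $Q\in\mathcal P$, multiply it by a cutoff in $C_c^\infty(B)$ that equals $1$ within distance $T$ of $\Omega$. Call the result $\tilde Q$, and put $A(x)=\tilde Q(x)+(-1)^d\tilde Q(-x)$. This amplitude vanishes near $\bigcup_\sigma\sigma\overline\Omega$, and on $\Omega_T$
$$S[A(x-t\omega)]=Q(x-t\omega)+Q(x+t\omega).$$
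The last term vanishes if $\omega\cdot e\ge0$. Hence $Q(x-t\omega_\gamma)\in\mathcal V$ for $\omega_\gamma=e\cos\gamma+e'\sin\gamma$ and $|\gamma|<\pi/2$.

The $m$-th derivative at $\gamma=0$ also lies in $\mathcal V$. It has the form
$$(-t)^m(\partial_{e'}^mQ)(x-te)+\sum_{i<m}t^iQ_i(x-te),\qquad Q_i\in\mathcal P.$$
By induction on $m$, we get $t^mQ(x-te)\in\mathcal V$ for all $m$ and all $Q\in\mathcal P$. Finally, $g=\psi(x\cdot e-t)g$ for a suitable $\psi$, and $g$ is a uniform limit of polynomials in $(x-te,t)$. Thus $g\in\mathcal V$. ∎

## Appendix B. Results about Neural Networks

**Lemma B.1** ([24, Theorem 4.1]). *For compact $K\subset\mathbb R^{d+1}$, tanh networks with one hidden layer are dense in $C^2(K)$.*

The same then holds for any fixed number of hidden layers, since $h^{-1}\tanh(hu_\theta)\to u_\theta$ in $C^2(K)$ as $h\to0$.

**Lemma B.2** (consequence of [25, Theorem 5.1]). *For a closed box $K\subset\mathbb R^{d+1}$ there is $C$ with the following property. If $R\ge2$ and $\|v\|_{C^3(K)}\le R$, then some tanh network with two hidden layers of width at most $R^C$ satisfies $\|u_\theta-v\|_{C^2(K)}\le R^{-1}$.*

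## Appendix C. Proofs of the Main Results

We begin with the construction shared by Theorems 4.1, 4.5, 4.6 and 4.7. Assume (A1). By density and a diagonal argument, it suffices to treat targets with
$$\phi-u\in C_c^\infty(\Omega\times(0,T)).$$
For Theorem 4.7 we may also assume that $\phi-u$ is supported in $\{t>\operatorname{dist}(x,\partial\Omega)\}$. After a translation, take $B=\Omega$ for Theorems 4.5 and 4.6. For the other two theorems take $B\supset\Omega$ with $\operatorname{dist}(\Omega,\partial B)>T$.

Put $g=e^{at/2}\mathcal R_{PDE}[\phi]$, which is supported in $\operatorname{supp}(\phi-u)$. Extend $\phi$ and $g$ by zero to $\overline B\times[0,T]$ and then oddly to $D$. Extend $f$ from $\overline B$ evenly in each $x_i$. These extensions are continuous. For $\zeta\in C^\infty(D)$ we have
$$e^{at/2}\,\mathcal R_{PDE}[\phi+e^{-at/2}\zeta]=\Box\zeta+F(y,\zeta)\quad\text{on }\Omega_T,\tag{C.1}$$
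where
$$F(y,\xi)=g(y)-\tfrac{a^2}4\xi+e^{at/2}\big(f(x,\phi+e^{-at/2}\xi)-f(x,\phi)\big).$$
Let $\beta(t)=be^{-(p-1)at/2}$ and $q=\max(2,p-1,q_0)<p$. Then $F$ is continuous, $F(y,0)=g(y)$, and
$$F(\sigma y,\operatorname{sgn}(\sigma)\xi)=\operatorname{sgn}(\sigma)F(y,\xi),\tag{C.2}$$
$$|F(y,\xi)-\beta f_p(\xi)|\le C(1+|\xi|^q).\tag{C.3}$$

Let $\varepsilon>0$, and apply Lemma A.4 to $-g/\beta$. Every $A\in\mathcal A$ is a uniform limit of functions $f_p(\tilde A)$ with $\tilde A\in\mathcal A$, obtained by mollifying $f_p^{-1}(A)$ with an even kernel. We therefore find finitely many $A_j\in\mathcal A$ and unit vectors $\omega_j$ with
$$|g+\beta g_0|\le\varepsilon,\qquad g_0:=\sum_jS\big[f_p(A_j(x-t\omega_j))\big].\tag{C.4}$$
For Theorem 4.7 we use part 2 of the lemma. Then (C.4) holds on $\Omega_T$, and all $A_j$ vanish near $\bigcup_\sigma\sigma\overline\Omega$. In the other cases (C.4) holds on $D$.

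**Proposition C.1.** *There are a number $M$ and a function $\bar F\in C(D\times\mathbb R)$ with the following properties. The function $\bar F$ has the symmetry (C.2), is locally Lipschitz in $\xi$ if $F$ is, and satisfies*
$$|\bar F-F-\beta g_0|\le\varepsilon\quad\text{on }D\times[-1,1].\tag{C.5}$$
*For every odd $\psi\in C(D)$ with $|\psi|\le1$ and every $\delta>0$, there is an odd $\zeta\in C^\infty(D)$ with*
$$\|\Box\zeta+F(y,\psi+\zeta)-\bar F(y,\psi)\|_\infty\le\delta,\qquad\|\zeta\|_\infty\le M,\tag{C.6}$$
$$\sup_x\int_0^T\zeta^2dt\le\varepsilon^2,\qquad\|\zeta(\cdot,0)\|_\infty\le\varepsilon,\qquad\zeta_t(\cdot,0)=0.\tag{C.7}$$
*Moreover, $\zeta(x,0)=0$ whenever $A_j(\sigma x)=0$ for all $j$ and $\sigma$.*

*Proof.* Let $X$ be the tree of Lemma A.2 for a small $\eta$. Let $Y$ be the field (A.3) of the packets $(A_j,\omega_j,X)$, and set
$$\bar F(y,\xi)=\int_{\mathbb T}\mathbb EF(y,\xi+Y(y,s))\,ds.$$
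The symmetry follows from (A.4). Continuity and the Lipschitz property follow because $Y$ is bounded. Below, constants may depend on the $A_j$ but not on $\eta$.

*Step 1: the averaged nonlinearity.* For $|\xi|\le1$, the expression $F(y,\xi+\xi')-F(y,\xi)-\beta f_p(\xi')$ is continuous and vanishes at $\xi'=0$. By (C.3) and $q\ge p-1$, it is $O(1+|\xi'|^q)$. For every $\gamma>0$ it is therefore bounded by $\gamma+C_\gamma|\xi'|^q$. Since $\mathbb E|Y|^q\le C\eta$, we obtain
$$\mathbb EF(y,\xi+Y)-F(y,\xi)-\beta\,\mathbb Ef_p(Y)\to0\quad\text{uniformly as }\eta\to0.$$

For a fixed number of reals $\xi_i$, comparison with the term of largest modulus gives
$$\Big|f_p\Big(\sum_i\xi_i\Big)-\sum_if_p(\xi_i)\Big|\le C\sum_{i\ne i'}|\xi_i|^{p-1}|\xi_{i'}|.$$
We apply this to the $Y_{j,\sigma}$. By pairwise independence and $p-1\le q$, the right side has expectation at most $C\eta^{p/q}$. Since $f_p$ is multiplicative, Lemma A.2 gives
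$$\sum_{j,\sigma}\int_{\mathbb T}\mathbb Ef_p(Y_{j,\sigma}(y,s))\,ds=g_0(y).$$
This proves (C.5) for small $\eta$.

*Step 2: the perturbation.* Put $M=1+2^d\varrho(X)\sum_j\|A_j\|_\infty$, and let $0<\delta'<\frac12$. By Lemma A.1 with the single phase $ct$, we can choose $c$ so large that
$$\|\mathbb EF(y,\psi+Y(y,ct))-\bar F(y,\psi)\|_*<\delta'.$$
Apply Lemma A.3 with this $c$, the function $F(y,\psi(y)+\cdot)$, the function $\Phi(y,\xi)=\xi^2$ and the tolerance $\delta'$. We obtain a wave $z$ such that
$$R:=\Box Sz+F(y,\psi+Sz)-\bar F(y,\psi)$$
satisfies $\|R\|_*<2\delta'$. So there is a smooth $w$ with zero initial data and $\|w\|_\infty+\|R-\Box w\|_\infty<2\delta'$. Since $R$ is odd, we may replace $w$ by $2^{-d}Sw$ and assume that $w$ is odd.

Set $\zeta=Sz-w$. Property 3 of Lemma A.3 gives $\|\zeta\|_\infty\le M$. The first expression in (C.6) is at most
$$2\delta'+\|F(y,\psi+Sz-w)-F(y,\psi+Sz)\|_\infty.$$
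This tends to zero with $\delta'$, because $F$ is uniformly continuous on $D\times[-M-1,M+1]$ and $M$ does not depend on $\delta'$.

Properties 2 and 4 of Lemma A.3, together with Lemma A.2, give
$$\sup_x\int_0^T\zeta^2dt\le C(\eta^{2/q}+\delta'),\qquad|\zeta(x,0)|\le\eta\sum_{j,\sigma}|A_j(\sigma x)|.$$
By (2.1), $\zeta_t(\cdot,0)=0$. It remains to fix first $\eta$, independently of $\psi$ and $\delta$, and then $\delta'$. ∎

*Proof of Theorems 4.1, 4.5 and 4.7.* Apply Proposition C.1 with $\psi=0$ and $\delta=\varepsilon$, and put $v=\phi+e^{-at/2}\zeta$. By (C.1) and (C.4)–(C.6), we have $|\mathcal R_{PDE}[v]|\le3\varepsilon$ on $\Omega_T$. By (C.7),
$$\|\mathcal R_{u_0}[v]\|_\infty+\|\mathcal R_{u_1}[v]\|_\infty+\|\mathcal R_{s,u}[v]\|_{L^2(\Sigma)}+\|v-\phi\|_{L^2(\Omega_T)}\le C(\Omega,a)\,\varepsilon.$$
If $\Omega=B$, then $v=v_t=0$ on $\Sigma$, because $\zeta$ is odd. In the setting of Theorem 4.7, $\zeta(\cdot,0)$ vanishes near $\overline\Omega$, so $\mathcal R_{\nabla u}[v]=0$.

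All six residuals are continuous from $C^2(\Omega_T)$ to the maximum norm. We may therefore replace $v$ by a network using Lemma B.1, and let $\varepsilon\to0$. ∎

*Proof of Theorem 4.6.* Here $a=0$ and $f=u^3$, and $u$ is given by Proposition 3.1. The extended target $\phi$ is smooth on $D$, and $\Box\phi+\phi^3=g$ there.

Let $\mathcal Kh$ be the solution of $\Box w=h$ with zero initial data. For $d\le3$ the fundamental solution at time $t$ is a positive measure of mass $t$. Hence $\mathcal K$ acts on $C(D)$, preserves oddness, and satisfies
$$\|\mathcal Kh(\cdot,t)\|_\infty\le T\int_0^t\|h(\cdot,\tau)\|_\infty\,d\tau.\tag{C.8}$$

Let $C_0$ be a Lipschitz constant of $F$ in $\xi\in[-1,1]$. It does not depend on $\varepsilon$. By (C.4) and (C.5),
$$|\bar F(y,\xi)|\le C_0|\xi|+2\varepsilon\qquad(|\xi|\le1).$$
Truncate the argument $\xi$ of $\bar F$ to $[-1,1]$. Picard iteration then gives an odd continuous solution of $\psi=-\mathcal K\bar F(\cdot,\psi)$. By Grönwall's inequality, $\|\psi\|_\infty\le2\varepsilon T^2e^{C_0T^2}$. For small $\varepsilon$ the truncation is thus inactive.

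Apply Proposition C.1 to this $\psi$, and put $\tilde v=\phi+\psi+\zeta$. In the sense of Duhamel's formula, $\tilde v$ solves $\Box\tilde v+\tilde v^3=h$ with $\|h\|_\infty\le\delta$. Its initial data $(u_0+\zeta(\cdot,0),u_1)$ are smooth and odd.

Let $v$ be the solution from Proposition 3.1 with the same data. As long as $|v-\tilde v|\le1$, estimate (C.8) and Grönwall's inequality give
$$|v-\tilde v|\le\delta T^2\exp\big(3T^2(\|\phi\|_\infty+M+2)^2\big).$$
Since $M$ does not depend on $\delta$, we can choose $\delta$ so that the right side is at most $\varepsilon<1$. By continuity, the bound then holds on all of $D$.

Thus $\|v(\cdot,0)-u_0\|_\infty\le\varepsilon$ and $\|v-\phi\|_{L^2(\Omega_T)}\le C\varepsilon$, with $C$ independent of $\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎

*Proof of Theorem 4.2.* Put $w=e^{at/2}(v-u)$ and $E(\tau)=\max_{t\le\tau}\|w(\cdot,t)\|_{L^2(\Omega)}$. By (A2),
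$$|\Box w|\le C\big(|\mathcal R_{PDE}[v]|+|w|+|w|^p\big).$$
The $L^2$-norms of $w(\cdot,0)$, $w_t(\cdot,0)$ and $w|_\Sigma$ are at most $C\mathcal E_G[v]$.

Let $h$ be a finite combination of Dirichlet eigenfunctions with $\|h\|_{L^2}=1$. Let $\varphi$ solve $\Box\varphi=0$ with $\varphi|_\Sigma=0$, $\varphi(\cdot,\tau)=0$ and $\varphi_t(\cdot,\tau)=h$. With $m=2/(2-p)\in(2,\infty]$, we claim that
$$\sup_t\big(\|\varphi\|_{H^1}+\|\varphi_t\|_{L^2}\big)+\|\partial_\nu\varphi\|_{L^2(\Sigma)}+\|\varphi\|_{L^1(0,T;L^m)}\le C.\tag{C.9}$$

The first bound is conservation of energy. The second is the hidden regularity estimate of [20]. It follows by multiplying the equation by $V\cdot\nabla\varphi$, where $V$ is a smooth vector field with $V\cdot\nu$ bounded below by a positive constant. On a box one takes $V=x-x_0$, with $x_0$ the centre.

For $d=2$ and $p<2$, the third bound is the Sobolev embedding. In the remaining cases $\Omega$ is a box, and we extend $\varphi$ oddly to $\mathbb T_B$. By finite speed of propagation, the Strichartz estimates [23] hold there:
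$$\|\varphi\|_{L^\rho(0,T;L^\mu)}\le C\|(\varphi,\varphi_t)(\cdot,0)\|_{H^\gamma\times H^{\gamma-1}},\qquad\gamma=\frac d2-\frac d\mu-\frac1\rho,$$
whenever $\rho>2$, $2\le\mu<\infty$ and $\frac2\rho+\frac{d-1}\mu\le\frac{d-1}2$. For $d=3$ take $\mu=m$ and $\frac1\rho=\frac12-\frac1m$, so that $\gamma=1-\frac2m<1$. For $d=p=2$ take $(\rho,\mu)=(8,16)$, so that $\gamma=\frac34$. We apply the estimate to $(1-\Delta)^{1/8}\varphi$ and use the embedding $H^{1/4,16}\subset L^\infty$. This proves (C.9).

Green's formula gives
$$\int_\Omega w(\cdot,\tau)h=\int_\Omega(w\varphi_t-w_t\varphi)\Big|_{t=0}+\int_0^\tau\!\!\int_{\partial\Omega}w\,\partial_\nu\varphi-\int_0^\tau\!\!\int_\Omega\varphi\,\Box w.$$
By Hölder's inequality, $\int_\Omega|\varphi||w|^p\le\|\varphi\|_{L^m}\|w\|_{L^2}^p$. Taking the supremum over $h$ and using (C.9), we arrive at
$$E(\tau)\le C_1\mathcal E_G[v]+C_1\int_0^\tau E(t)\,dt+C_1E(\tau)^p.$$
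As long as $C_1E(\tau)^{p-1}\le\frac12$, Grönwall's inequality yields $E(\tau)\le2C_1e^{2C_1T}\mathcal E_G[v]$. The function $E$ is continuous and $E(0)\le\mathcal E_G[v]$. For small $\varepsilon_0$, the bound therefore persists up to $\tau=T$. ∎

## References

[1] B. Lorenz, A. Bacho, G. Kutyniok, Error estimation for physics-informed neural networks approximating semilinear wave equations, arXiv:2402.07153.

[2] M. Raissi, P. Perdikaris, G. E. Karniadakis, Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations, J. Comput. Phys. 378 (2019).

[3] S. Mishra, R. Molinaro, Estimates on the generalization error of physics-informed neural networks for approximating PDEs, IMA J. Numer. Anal. 43 (2023).

[4] T. De Ryck, A. D. Jagtap, S. Mishra, Error estimates for physics-informed neural networks approximating the Navier–Stokes equations, IMA J. Numer. Anal. 44 (2024).

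[5] Y. Qian, Y. Zhang, Y. Huang, S. Dong, Error analysis of physics-informed neural networks for approximating dynamic PDEs of second order in time, arXiv:2303.12245.

[6] M. Zeinhofer, R. Masri, K.-A. Mardal, A unified framework for the error analysis of physics-informed neural networks, arXiv:2311.00529.

[7] A. Langer, The ill-posed foundations of physics-informed neural networks and their finite-difference variants, arXiv:2601.07017.

[8] C. Esteve-Yagüe, R. Tsai, S. Osher, When does least-squares residual minimization solve a differential equation?, arXiv:2609.35716.

[9] C. Wang, S. Li, D. He, L. Wang, Is $L^2$ physics-informed loss always suitable for training physics-informed neural network?, arXiv:2206.02016.

[10] F. Eiras et al., Efficient error certification for physics-informed neural networks, Proc. ICML (2024).

[11] M. Christ, J. Colliander, T. Tao, Ill-posedness for nonlinear Schrödinger and wave equations, arXiv:math/0311048.

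[12] C. Sun, N. Tzvetkov, Concerning the pathological set in the context of probabilistic well-posedness, arXiv:2001.10293.

[13] P. Qu, M. Zhang, Sharp non-uniqueness of weak solutions to the semilinear wave equation, arXiv:2609.15442.

[14] T. Tao, From rotating needles to stability of waves: emerging connections between combinatorics, analysis and PDE, arXiv:math/0008098.

[15] C. De Lellis, L. Székelyhidi Jr., The Euler equations as a differential inclusion, Ann. of Math. 170 (2009).

[16] J.-L. Joly, G. Métivier, J. Rauch, Focusing at a point and absorption of nonlinear oscillations, Trans. Amer. Math. Soc. 347 (1995).

[17] J. Bourgain, Some remarks on Banach spaces in which martingale difference sequences are unconditional, Ark. Mat. 21 (1983).

[18] G. A. Karagulyan, On unboundedness of maximal operators for directional Hilbert transforms, Proc. Amer. Math. Soc. 135 (2007).

[19] P. Stefanov, Support theorems for the light ray transform on analytic Lorentzian manifolds, Proc. Amer. Math. Soc. 145 (2017).

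[20] I. Lasiecka, J.-L. Lions, R. Triggiani, Non homogeneous boundary value problems for second order hyperbolic operators, J. Math. Pures Appl. 65 (1986).

[21] N. Tzvetkov, Random data wave equations, arXiv:1704.01191.

[22] H. Lindblad, A sharp counterexample to the local existence of low-regularity solutions to nonlinear wave equations, Duke Math. J. 72 (1993).

[23] M. Keel, T. Tao, Endpoint Strichartz estimates, Amer. J. Math. 120 (1998).

[24] A. Pinkus, Approximation theory of the MLP model in neural networks, Acta Numer. 8 (1999).

[25] T. De Ryck, S. Lanthaler, S. Mishra, On the approximation of functions by tanh neural networks, Neural Networks 143 (2021).
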